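# A single-loop Majorize-Minimize barrier algorithm for linear programming and its critical reduction rate

Claude

*Autonomous unpublished manuscript*

**Abstract** A barrier method nests a line search inside Newton iterations, themselves nested inside a loop on the barrier parameter. The Majorize-Minimize line search of Chouzenoux, Moussaoui and Idier replaces the innermost loop by a formula. We ask whether the Newton loop can be removed as well, the barrier parameter being multiplied by a fixed ratio $\sigma$ after every step. For linear programs with a bounded feasible set and $m$ constraints, we prove convergence to the optimal value from every strictly feasible point when $1-\sigma<1/(4\sqrt m)$. This order is sharp. For every $\sigma\in(0,1)$ there is a degenerate program with $O((1-\sigma)^{-2})$ constraints, some of them repeated, on which an off-center run converges to a non-optimal vertex. An exact line search can fail in the same way. If active constraints are always linearly independent, every ratio gives convergence. If the solution is also unique, the error is at most proportional to the barrier parameter. The worst asymptotic constant is then at most linear in the dimension for $\sigma>1/4$, and exponential for $\sigma\le1/4$.

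**Keywords** Barrier function · majorize-minimize algorithm · line search · linear programming · global convergence

## 1 Introduction

We consider the linear program

$$c^*=\min\{c^Tx \mid C_i(x)=a_i^Tx+\rho_i\ge0,\ i=1,\dots,m\},\qquad x\in\mathbb R^n, \tag{1}$$

and the associated criteria

$$F_\mu(x)=c^Tx+\mu B(x),\qquad B(x)=-\sum_{i=1}^m\log C_i(x),\qquad \mu>0. \tag{2}$$

The primal barrier method ([1]) minimizes $F_\mu$ by Newton iterations for each term of a geometric sequence of values of $\mu$. Chouzenoux, Moussaoui and Idier ([3]) compute the stepsize of these iterations by a Majorize-Minimize (MM) procedure based on a log-quadratic majorant. One MM sub-iteration is the fastest setting in their experiments, so the line search reduces to a closed formula. Their interior point algorithm still repeats Newton steps until a centering test is met.

It is natural to ask whether this second loop is needed. Without it, the method reads

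$$x_{k+1}=x_k+\alpha_kd_k,\qquad \mu_{k+1}=\sigma\mu_k, \tag{3}$$

where $d_k$ is the Newton direction of $F_{\mu_k}$ at $x_k$, $\alpha_k$ is the MM stepsize and $\sigma\in(0,1)$ is fixed. The iterates remain strictly feasible whatever $\sigma$. *For which ratios do they solve (1) from every starting point?*

For bounded feasible sets, we show that the critical value of $1-\sigma$ has the exact order $m^{-1/2}$. This is the order familiar from short-step methods. Here it separates global convergence from possible convergence to a wrong vertex. Such a failure requires degeneracy: with linearly independent active constraints, every ratio works.

The notation is fixed in §2, and earlier work is discussed in §3 together with the stepsize formula. Basic properties of (3) are derived in §4 and the convergence theorems in §5. The counterexamples are built in §6, where we also show that the results do not extend to quadratic constraints.

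## 2 Preliminaries

**Assumption 1** The set $\mathcal C=\{x\mid C_i(x)>0,\ i=1,\dots,m\}$ is nonempty and bounded, and all $a_i$ are nonzero.

For $x\in\overline{\mathcal C}$, let $I(x)=\{i\mid C_i(x)=0\}$. Then $|I(x)|<m$, since otherwise $\overline{\mathcal C}$ would be a cone with apex $x$.

**Assumption 2** Assumption 1 holds, and the vectors $a_i$, $i\in I(x)$, are linearly independent for every $x\in\overline{\mathcal C}$.

Let $d$ be the Newton direction of $F_\mu$ at $x\in\mathcal C$. We write

$$s_i=C_i(x),\qquad \tau_i=-\frac{a_i^Td}{s_i},\qquad v_i=1+\tau_i,\qquad \lambda=\|\tau\|,\qquad T=\max_i\tau_i ,$$

and add the iteration index $k$ when needed. Under Assumption 1, $T>0$ unless $d=0$. The Newton equation is equivalent to

$$c=\sum_{i=1}^m y_ia_i,\qquad y_i=\frac{\mu v_i}{s_i}. \tag{4}$$

In particular, $c^Td=-\mu(\lambda^2+\sum_i\tau_i)$. The scalar function $f(\alpha)=(F_\mu(x+\alpha d)-F_\mu(x))/\mu$ therefore satisfies

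$$\dot f(\alpha)=-\lambda^2+\alpha\sum_{i=1}^m\frac{\tau_i^2}{1-\alpha\tau_i},\qquad 0\le\alpha<1/T. \tag{5}$$

## 3 One Newton step per barrier update

### 3.1 Problem statement

Short-step methods ([11,5,9]) also make one Newton step per update. They start near the central path, and a condition of the form $1-\sigma\le \mathrm{const}/\sqrt m$ keeps them there. Their analysis does not cover other starting points, nor does it say that a faster reduction prevents convergence. For large reductions, the local theory shows that the unit Newton step is typically infeasible ([14]), while a suitably shortened step is effective for a linear objective ([15]). Single-loop methods with a prescribed sequence $\{\mu_k\}$ are studied in [4] for nonlinear problems, with first-order steps and polynomially decreasing $\mu_k$.

The closest global results concern the affine scaling method, whose direction is the limit of $\mu d$ as $\mu\to0$. Dikin proved its convergence under nondegeneracy (see [13]). It converges on degenerate programs when each step covers a fixed fraction, at most $2/3$, of the distance to the boundary ([12]). Mascarenhas ([7]) showed that it can fail for the fraction $0.999$.

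We borrow three ideas from these works: Dikin's use of the multiplier estimates, the potential localized at a limit face ([12]), and a trajectory that reproduces itself under a symmetry of a degenerate cone ([7]). The new difficulty on the negative side is to make such a trajectory contract at any prescribed rate $\sigma$ with only $O((1-\sigma)^{-2})$ constraints.

### 3.2 The Majorize-Minimize stepsize

Let $Q_+(\tau)$ and $Q_-(\tau)$ be the sums of the squares of the positive and of the negative entries of $\tau$. The majorant of [3, §4] at $\alpha=0$ bounds the receding constraints by a parabola and the approaching ones by a single logarithm. For $d\ne0$, its minimizer is the unique root in $(0,1/T)$ of

$$\alpha\left(Q_-(\tau)+\frac{Q_+(\tau)}{1-\alpha T}\right)=\lambda^2. \tag{6}$$

This is the stepsize used in (3). If $d=0$, we set $\alpha=1$.

## 4 Properties of the iterates

The decrease estimate below is a case of [3, Lem. 6].

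**Property 1** *The stepsize (6) satisfies*

$$\frac1{1+T}\le\alpha\le1,\qquad \frac{(\alpha T)^2}{1-\alpha T}\le\lambda^2,\qquad f(\alpha)\le-\frac{\alpha\lambda^2}{2}\le-\frac{\lambda^2}{2(1+\lambda)}.$$

*Proof* The left side of (6) lies between $\alpha\lambda^2$ and $\alpha\lambda^2/(1-\alpha T)$, and it is at least $\alpha T^2/(1-\alpha T)$. This gives the first two assertions. For $0\le t\le\alpha$, (5) and (6) give

$$\dot f(t)\le-\lambda^2+t\Big(Q_-+\frac{Q_+}{1-\alpha T}\Big)=-\lambda^2\Big(1-\frac t\alpha\Big).$$

We integrate and use $T\le\lambda$. ∎

**Property 2** *Under Assumption 1, for every $\sigma\in(0,1)$, the sequence $c^Tx_k$ has a limit $E\ge c^*$. Moreover, $\mu_k\alpha_k\lambda_k^2\to0$ and $\mu_k\lambda_k\to0$.*

*Proof* After adding a constant to $B$, we may assume $B\ge0$ on $\mathcal C$. By Property 1,

$$F_{\mu_k}(x_k)-F_{\mu_{k+1}}(x_{k+1})\ge\tfrac12\mu_k\alpha_k\lambda_k^2+(1-\sigma)\mu_kB(x_{k+1}).$$

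Hence $F_{\mu_k}(x_k)$ decreases to a limit $E\ge c^*$, and both terms on the right tend to zero. It follows that $c^Tx_k\to E$. Finally, $\alpha_k\lambda_k^2\ge\lambda_k-1$. ∎

## 5 Convergence results

### 5.1 Arbitrary polytopes

**Theorem 1** *Let Assumption 1 hold and let $1-\sigma<1/(4\sqrt m)$. For every $x_0\in\mathcal C$ and $\mu_0>0$, the iterates (3) satisfy*

$$\limsup_{k\to\infty}\frac{c^Tx_k-c^*}{\mu_k}\le4m.$$

Set $G_k=(c^Tx_k-E)/\mu_k$. We first prove two lemmas under the hypotheses of the theorem.

**Lemma 1** *The sequences $G_k$ and $\lambda_k$ are bounded, and $\limsup G_k\le4m$.*

*Proof* Consider a subsequence along which $x_k\to\bar x$. Since $c^T\bar x=E$, (4) gives

$$G_k=\sum_i(1+\tau_i^k)\big(1-C_i(\bar x)/s_i^k\big).$$

The second factor equals $1$ on $I(\bar x)$ and tends to $0$ elsewhere. As $|I(\bar x)|<m$, the Cauchy–Schwarz inequality yields, along the subsequence,

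$$G_k\le|I(\bar x)|+\sqrt m\,\lambda_k+o(1). \tag{7}$$

By compactness, $G_k\le m+\sqrt m\lambda_k$ for all large $k$. We also have

$$\sigma G_{k+1}=G_k-\alpha_k\Big(\lambda_k^2+\sum_i\tau_i^k\Big). \tag{8}$$

The bracket is at least $-m/4$, so $c^Tx_{k+1}\le c^Tx_k+m\mu_k/4$. Summing from $k$ to infinity gives $G_k\ge-m/(4(1-\sigma))$.

Let $k$ be large. If $\lambda_k<\sqrt m$, then $\sigma G_{k+1}\le 2m+m/4$, hence $G_{k+1}\le3m$. If $\lambda_k\ge\sqrt m$, the bracket in (8) is at least $\lambda_k(\lambda_k-\sqrt m)$. Since $\alpha_k\ge1/(1+\lambda_k)$, we get

$$\sigma G_{k+1}\le G_k-\lambda_k+\sqrt m+1\le(1-m^{-1/2})G_k+3\sqrt m. \tag{9}$$

Now $\sigma-(1-m^{-1/2})>3/(4\sqrt m)$, so the two cases give $\limsup G_k\le4m$. The first inequality of (9) then bounds $\lambda_k$. ∎

**Lemma 2** *There is an index set $I$ such that $s_i^k=O(\mu_k)$ for $i\in I$ and $\inf_ks_i^k>0$ for $i\notin I$.*

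*Proof* We claim that, for some $M>0$,

$$k\ge M\ \text{ and }\ M\mu_k\le s_i^k\le1/M\quad\Longrightarrow\quad\tau_i^k\le0. \tag{10}$$

Otherwise, some index $i_0$ satisfies $s_{i_0}\to0$, $s_{i_0}/\mu\to\infty$ and $v_{i_0}>1$ along a subsequence. Refine it so that $x_k\to\bar x$ and $I(\bar x)=I_1\cup I_2$, where $s_i/\mu$ is bounded on $I_1$ and tends to infinity on $I_2$. Thus $i_0\in I_2$.

By Lemma 1, $v$ is bounded, so $y_i\to0$ for $i\notin I_1$. By (4), $c$ lies in the span of the $a_i$, $i\in I_1$. The linear system

$$a_i^Tw=s_iv_i,\qquad i\in I(\bar x),$$

is solved by $x_k-\bar x-d_k$. Its least-norm solution $w$ tends to zero. The least-norm solution $w'$ of the equations indexed by $I_1$ is $O(\mu)$. Since $a_i^T(w-w')=0$ on $I_1$, (4) gives

$$0=\frac{c^T(w-w')}{\mu}=\sum_{i\notin I_1}v_i\frac{a_i^T(w-w')}{s_i}=\sum_{i\in I_2}v_i^2+o(1).$$

This contradicts $v_{i_0}>1$ and proves (10).

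By Property 1 and Lemma 1, there is $\delta>0$ such that $s_i^{k+1}\ge\delta s_i^k$ for all $i$ and $k$. Take $k\ge M$ so large that $M\mu_k\le\delta/M$, and suppose $s_i^k\ge M\mu_k$. Induction with (10) shows that $s_i^j\ge\min(s_i^k,\delta/M)$ for all $j\ge k$. Thus each slack is either bounded away from zero or eventually smaller than $M\mu_k$. ∎

*Proof of Theorem 1* By Lemma 1, it suffices to exclude $E>c^*$. If $\lambda_k<1$, then $y^k>0$, and weak duality gives $c^Tx_k-c^*\le\sum_iy_i^ks_i^k\le2m\mu_k$. So $E>c^*$ implies $\lambda_k\ge1$ for all large $k$.

With $I$ as in Lemma 2, the sequence

$$\Psi_k=G_k+B(x_k)+|I|\log\mu_k$$

is bounded below. Every limit point has the active set $I$, so (7) holds along the whole sequence. Using Property 1 and $\log\sigma\le-(1-\sigma)$, we obtain

$$\begin{aligned}\Psi_{k+1}-\Psi_k&=f_k(\alpha_k)+(1-\sigma)G_{k+1}+|I|\log\sigma\\&\le-\tfrac14\lambda_k+(1-\sigma)\sqrt m\,\lambda_{k+1}+o(1).\end{aligned}$$

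Therefore $\Psi_k-(1-\sigma)\sqrt m\lambda_k$ eventually decreases by at least a fixed positive amount at each iteration. This sequence is bounded below, a contradiction. ∎

### 5.2 Linearly independent active constraints

**Theorem 2** *Under Assumption 2, $c^Tx_k\to c^*$ for every $\sigma\in(0,1)$, $x_0\in\mathcal C$ and $\mu_0>0$. If moreover (1) has a unique solution, then*

$$\limsup_{k\to\infty}\frac{c^Tx_k-c^*}{\mu_k}\le n\sigma^{-n},$$

*and the right side can be replaced by $n/(2\sqrt\sigma-1)$ when $\sigma>1/4$.*

*Proof* By Property 2, $s_i^ky_i^k=\mu_kv_i^k\to0$. If $x_k\to\bar x$ along a subsequence, then $y_i^k\to0$ outside $I(\bar x)$. By (4) and Assumption 2, $y^k$ tends to the unique vector $\bar y$ supported on $I(\bar x)$ such that $c=\sum_i\bar y_ia_i$. Hence $\{y^k\}$ is bounded and has finitely many limit points.

Along the same subsequence, $\bar y_i\ne0$ implies

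$$|s_i^{k+1}-s_i^k|=\alpha_k\mu_k|v_i^k\tau_i^k/y_i^k|=O\big(\mu_k\alpha_k\lambda_k(1+\lambda_k)\big)\to0.$$

So the support of $\bar y$ is active at every limit point of the successors $x_{k+1}$, and uniqueness gives $y^{k+1}\to\bar y$. Thus $y^{k+1}-y^k\to0$, and the whole sequence $y^k$ converges to some $\bar y$.

If $\bar y_i<0$, then $s_i^k\to0$, although eventually $\tau_i^k<-1$ and $s_i^k$ increases. This is impossible. Hence $\bar y\ge0$, and every limit point of $x_k$ is optimal by complementary slackness.

Suppose now that the solution $x^*$ is unique. Then $I=I(x^*)$ has $n$ elements, $\bar y_i>0$ on $I$, and

$$c^Tx_k-c^*=\sum_{i\in I}\bar y_is_i^k=(1+o(1))\,\mu_k\sum_{i\in I}v_i^k. \tag{11}$$

Let $\hat v_i=\max(1,v_i)$ and $V=1+T$. For $j\notin I$, we have $\tau_j=O(\|d\|)=O(\max_Is_i|\tau_i|)=o(\max_I\hat v_i)$. Hence $V=\max_I\hat v_i+o(1)$.

Define the logistic map $\Gamma_V(t)=t(1+V-t)/V$. (For chaotic dynamics in affine scaling, see [2].) Property 1 gives $v_i(1-\alpha\tau_i)\le\Gamma_V(v_i)$ if $v_i\ge1$, and $v_i(1-\alpha\tau_i)\le v_i(2-v_i)\le1$ if $0<v_i<1$. Since $y_i^{k+1}/y_i^k\to1$ on $I$,

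$$\sigma\hat v_i^{k+1}\le(1+o(1))\,\Gamma_{V_k}(\hat v_i^k),\qquad i\in I. \tag{12}$$

On $[1,V]$ we have $\Gamma_V(t)\le\min(t,\,1+V-t)$. Up to factors $1+o(1)$, an iteration therefore multiplies each $\hat v_i$ by at most $1/\sigma$, and resets a largest one to at most $1/\sigma$.

Among the iterations $k-n,\dots,k$, some index of $I$ is largest twice, say at $k_1<k_2$. Then $V_{k_2}\le(1+o(1))\sigma^{k_1-k_2}$, and consequently $V_k\le(1+o(1))\sigma^{k_1-k}$. So $\bar V=\limsup V_k\le\sigma^{-n}$.

Finally, $\Gamma_V\le(1+V)^2/(4V)$, and this bound increases with $V\ge1$. By (12), $4\sigma\bar V^2\le(1+\bar V)^2$, that is, $(2\sqrt\sigma-1)\bar V\le1$. Both estimates now follow from (11). ∎

## 6 Sharpness of the results

This section is mainly devoted to the following counterpart of Theorem 1.

**Theorem 3** *There is an absolute constant $\kappa$ with the following property. For every $\sigma\in(0,1)$, there exist a program (1) satisfying Assumption 1, with $m\le\kappa/(1-\sigma)^2$ constraints counted with repetitions, and initial data $x_0\in\mathcal C$, $\mu_0>0$, such that (3) converges to a non-optimal vertex. The same statement holds when $\alpha_k$ is given by an exact line search.*

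### 6.1 Self-similar trajectories

The next lemma transfers a trajectory from a cone to a polytope. Its proof is the classical Lyapunov–Perron argument ([10,6]).

**Lemma 3** *Let $L$ be a subspace of $\mathbb R^p$, $c$ a linear form on $L$, and $\Pi$ a permutation of the coordinates that preserves $L$ and $c$. Consider the minimization of $c$ on $L$ under the $p$ constraints $x_i\ge0$. Assume that:*

*1) one step with parameter $\mu^*$ maps a positive vector $s^*\in L$ to $\sigma\Pi s^*$;*

*2) the coordinates at which $\tau$ is maximal in this step coincide as functions on $L$.*

*Add the constraint $1-\sum_ix_i\ge0$. Then, for every small $\nu>0$, the resulting program has a run of (3) with*

$$\mu_k=\nu\sigma^k\mu^*,\qquad x_k=\nu\sigma^k\,\Pi^k(s^*+o(1)).$$

*This holds for the MM stepsize and for the exact one.*

*Proof* Under the scaling $x=\nu\xi$, $\mu=\nu\mu^*$, a step becomes a step $\xi\mapsto\xi^+$ with parameter $\mu^*$ and last constraint $1-\nu\sum_i\xi_i\ge0$. Put $\Phi(\xi,\nu)=\sigma^{-1}\Pi^{-1}\xi^+$, so that $\Phi(s^*,0)=s^*$.

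This map is $C^1$ near $(s^*,0)$. Indeed, the Newton direction is smooth, $Q_\pm$ are $C^1$, and $T$ is positive by 1) and smooth by 2). The implicit function theorem applies to (6) and to the equation $\dot f(\alpha)=0$. By symmetry, it suffices to find a sequence $\xi_k\to s^*$ with $\xi_{k+1}=\Phi(\xi_k,\nu\sigma^k)$.

Write $\Phi(s^*+\delta,\nu)=s^*+D\delta+\mathcal R(\delta,\nu)$, where $D=\partial_\xi\Phi(s^*,0)$. Then $\mathcal R(0,\nu)=O(\nu)$, and the Lipschitz constant of $\mathcal R(\cdot,\nu)$ is arbitrarily small near $(0,0)$.

Choose $\ell\in(\sigma,1)$ different from the moduli of the eigenvalues of $D$. Let $P_-$ and $P_+$ be the spectral projectors for the moduli below and above $\ell$. On sequences normed by $\sup_k\ell^{-k}\|z_k\|$, the operator

$$(\mathcal Gz)_k=\sum_{0\le j<k}D^{k-1-j}P_-z_j-\sum_{j\ge k}D^{k-1-j}P_+z_j$$

is bounded, negative powers being taken on the range of $P_+$. It satisfies $(\mathcal Gz)_{k+1}=D(\mathcal Gz)_k+z_k$. For small $\nu$, the map $(\delta_k)\mapsto\mathcal G\big((\mathcal R(\delta_k,\nu\sigma^k))_k\big)$ is a contraction of a small ball. Its fixed point gives $\xi_k=s^*+\delta_k$. ∎

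### 6.2 Construction of the slack sequences

Let $K\ge32$ be a large integer, to be fixed independently of $\sigma$. In this subsection, the constants in $O(\cdot)$ depend neither on $K$ nor on $\sigma$. Set

$$h=\frac{1-\sigma}2,\qquad q=1+h,\qquad N=\Big\lceil \frac K{h^2}\Big\rceil,\qquad W=\begin{cases}K^2&\text{if }h\le1/K,\\K^4&\text{otherwise.}\end{cases}$$

Note that $q^N\ge\binom N2h^2\ge2N$ and $q^N\ge e^{K/(2h)}$. All sequences below are $N$-periodic and are specified for $0\le j<N$. We use the weights

$$w_j=h(N-j)(q^j-1),\qquad\omega_j=hq^j\big(1+h(N-j)\big).$$

On sequences with $z_0=0$, we use the norm $\|z\|_\omega=\max_j|z_{j+1}-z_j|/\omega_j$.

**Lemma 4** *The weights have the following properties.*

*1) $\omega_i\ge1$ and $\omega_{i+j}\le\omega_i\omega_j$ for all $i,j$.*

*2) The ratios $t_i=\omega_i/w_i$, $0<i<N$, satisfy $t_i\ge h$ and $\sum_it_i^2=O(K)$.*

*3) If $z_0=0$, then $|z_j|\le11\|z\|_\omega w_j$.*

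*Proof* 1) If $i\le N/2$, then $\omega_i\ge h^2Nq^i/2\ge q^i$. If $i>N/2$, then $\omega_i\ge hq^i\ge h^2i\ge1$. When $i+j<N$, we may assume $i\le N/2$, and then $\omega_{i+j}\le q^i\omega_j\le\omega_i\omega_j$. When $i+j\ge N$,

$$\omega_{i+j-N}\le2h^2Nq^{i+j-N}\le h^2q^{i+j}\le\omega_i\omega_j.$$

2) Using $q^i-1\ge ih$ and $hN\ge1$,

$$h\le t_i=\frac{q^i}{q^i-1}\Big(h+\frac1{N-i}\Big)\le\Big(1+\frac1{ih}\Big)\Big(h+\frac1{N-i}\Big)\le h+\frac2i+\frac2{N-i}.$$

The bound on the sum follows from $Nh^2\le K+1$.

3) If $h(N-j)\ge1$, we sum the increments from $0$ to $j$:

$$\sum_{l<j}\omega_l=(q^j-1)\big(1+h(N-j)\big)+h^2\sum_{l<j}(j-l)q^l\le(q^j-1)\big(3+h(N-j)\big)\le4w_j.$$

Otherwise, $q^{N-j}\le e$ and $q^j\ge2$. We then sum from $j$ to $N$, using $z_N=0$:

$$\sum_{j\le l<N}\omega_l\le2e\,h(N-j)q^j\le4e\,w_j.\qquad∎$$

For $\alpha\in[0,2h]$ and a positive sequence $s$, define

$$r_i(s)=1-\sigma\frac{s_{i+1}}{s_i},\qquad y_i(s)=\frac{\alpha+r_i(s)}{s_i},\qquad\phi_j(s)=\sum_{i=0}^{N-1}y_i(s)\,s_{i+j}.$$

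If a step of size $\alpha$ replaces each slack $s_i$ by $\sigma s_{i+1}$, then $r=\alpha\tau$. In terms of $r$, equation (6) and the equation $\dot f(\alpha)=0$ both read $\alpha=\mathcal A(r)$, with respectively

$$\mathcal A(r)=\frac{\|r\|^2}{Q_-(r)+Q_+(r)/(1-\max_ir_i)}\qquad\text{and}\qquad\mathcal A(r)=\frac{\|r\|^2}{\sum_ir_i^2/(1-r_i)}. \tag{13}$$

Our slack vector consists of $W$ copies of the sawtooth sequence $u_j=q^j$ and one further sequence $b$. The latter supplies, at each iteration, a constraint with a large negative multiplier estimate.

**Property 3** *Let $K$ be large enough and let $\mathcal A$ be either function in (13). There exist $\alpha\in(0,2h]$ and a positive sequence $b$ such that:*

*1) $W\phi_j(u)+\phi_j(b)$ does not depend on $j$;*

*2) $\alpha=\mathcal A(r)$, where $r$ consists of $W$ copies of $r(u)$ and one copy of $r(b)$;*

*3) $\sum_{i=0}^{N-1}y_i(b)<0$;*

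*4) the largest of the $2N$ numbers $r_i(u)$, $r_i(b)$ is attained only once.*

*Proof* We apply Brouwer's theorem to a map acting on $\alpha$ and on the shape of $b$.

*The sawtooth.* Put $\beta=1+\alpha-\sigma q\in[h,4h]$ and $\gamma=\sigma q(1-q^{-N})\in(0,1)$. Then $y_i(u)u_i$ equals $\beta$ for $i<N-1$ and $\beta+\gamma$ for $i=N-1$. For $1\le j\le N$, it follows that

$$\phi_j(u)=\beta(N-j)q^j+(\beta j+\gamma)q^{j-N}. \tag{14}$$

Let $g_j=\phi_j(u)-\phi_0(u)$. Since $\phi_0=\phi_N$, we have for $0<j<N$

$$g_j=\beta(N-j)(q^j-1)-(\beta j+\gamma)(1-q^{j-N}).$$

In this range, $j+1/h\le\frac12(N-j)(q^j-1)$. Indeed, if $j\le N/2$, the right side is at least $Njh/4\ge2j/h$. If $j>N/2$, it is at least $j(j-1)h^2/4\ge2j$, and $j\ge1/h$. Consequently,

$$w_j/2\le g_j\le4w_j. \tag{15}$$

Moreover, $\|g\|_\omega\le10$. For $0<j<N$, the increment of the first term of (14) is $\beta q^j(h(N-j)-q)$, of modulus at most $6\omega_j$. The second term lies in $[0,4hq^j]$ at both $j$ and $j+1$, because $q^N\ge2N$. For $j=0$, (15) gives $0\le g_1\le4\omega_0$.

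*The fixed point map.* Consider the compact convex set of pairs $(\eta,\alpha)$ with $\eta_0=0$, $\|\eta\|_\omega\le1/44$ and $0\le\alpha\le2h$. For such a pair, let $z=g+\eta$. By (15) and Lemma 4,

$$w_j/4\le z_j\le5w_j,\qquad\|z\|_\omega\le11,\qquad K/5\le z_1\le5K. \tag{16}$$

Set $b_j=\varepsilon+z_j$, where $\varepsilon$ is the positive root of

$$W\varepsilon^2+(2h+\alpha)\varepsilon=\sigma z_1. \tag{17}$$

This equation says exactly that $y_0(b)=-W$. Define

$$R_j=\sum_{i=1}^{N-1}y_i(b)\,(z_{i+j}-z_i).$$

We show that the continuous map $(\eta,\alpha)\mapsto(R/W,\mathcal A(r))$ sends the set into itself.

For $0<i<N$, we have $r_i(b)=2h-\sigma(z_{i+1}-z_i)/b_i$. By (16) and $t_i\ge h$, this gives $\alpha+|r_i(b)|\le48t_i$ and $|y_i(b)|\le192\,t_i^2/\omega_i$. Hence

$$\sum_{i=1}^{N-1}|y_i(b)|\,\omega_i=O(K). \tag{18}$$

By the first part of Lemma 4,

$$|R_{j+1}-R_j|\le11\sum_{i=1}^{N-1}|y_i(b)|\,\omega_{i+j}=O(K)\,\omega_j.$$

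As $R_0=0$ and $W\ge K^2$, we obtain $\|R/W\|_\omega\le1/44$ for large $K$.

Next, $\|r(u)\|^2\le4h^2N+1=O(K)$ and $\sum_{i>0}r_i(b)^2=O(K)$. Also $r_0(b)=-W\varepsilon-\alpha$, with $W^2\varepsilon^2\le5KW$ by (17). So $\|r\|^2=O(KW)$. The entry $r_*=r_{N-1}(u)=1-\sigma q^{1-N}$ exceeds $1/2$, and both denominators in (13) are at least $r_*^2/(1-r_*)$. Therefore

$$0<\mathcal A(r)=O\big(K^5e^{-K/(2h)}\big)=O\big(K^5(h/K)^6\big),$$

which is at most $2h$ for large $K$. Brouwer's theorem provides a fixed point.

*Verification.* Assertion 2) holds by construction. At the fixed point, $z=g+R/W$, so

$$W\big(\phi_j(u)-\phi_0(u)\big)+\phi_j(b)-\phi_0(b)=Wg_j-Wz_j+R_j=0.$$

This is 1). By (18) and $\omega_i\ge1$, we have $\sum_iy_i(b)=-W+O(K)$, which gives 3).

For 4), we look for the smallest ratio of consecutive terms. If $i<N-1$, then $u_{i+1}/u_i>1$, and $b_{i+1}/b_i\ge1/40$ by (16) and $w_{i+1}\ge w_i/2$. Since $q^{1-N}<1/40$, the only candidates are $q^{1-N}$ and $\varepsilon/b_{N-1}$.

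Their equality would mean $\varepsilon(q^{N-1}-1)=z_{N-1}$, hence $h/4\le\varepsilon\le5h$. If $h\le1/K$, the left side of (17) would then be at most $26$ and the right side at least $K/10$. If $h>1/K$, the left side would be at least $K^2/16$ and the right side at most $5K$. Both cases are impossible for large $K$. ∎

### 6.3 Convergence to a non-optimal vertex

*Proof of Theorem 3* Fix $K$, $\alpha$ and $b$ as in Property 3. Split $\mathbb R^p$, $p=(W+1)N$, into $W+1$ blocks of length $N$. Let $\Pi$ act on each block by $(\Pi s)_i=s_{i+1}$. Define

$$s^*=(u,\dots,u,b),\qquad y^*=(y(u),\dots,y(u),y(b)),\qquad\zeta=(0,\dots,0,\mathbf 1).$$

Let $L$ be the span of $\zeta$ and of all the vectors $\Pi^js^*$, and let $c(x)=(y^*)^Tx$ on $L$. The permutation $\Pi$ preserves $L$. It also preserves $c$, because $\Pi\zeta=\zeta$ and $c(\Pi^js^*)=W\phi_j(u)+\phi_j(b)$ does not depend on $j$.

Take $\mu^*=\alpha$ and $d=(\sigma\Pi s^*-s^*)/\alpha\in L$. For this direction, $\tau=r/\alpha$, so $\mu^*(1+\tau_i)/s_i^*=y_i^*$. Thus (4) holds as an identity of linear forms on $L$, and $d$ is the Newton direction at $s^*$ for the constraints $x_i\ge0$.

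Since $\alpha=\mathcal A(r)$, the line search returns $\alpha$, and the next point is $\sigma\Pi s^*$. The first $W$ blocks coincide on $L$, so assertion 4) of Property 3 gives the second hypothesis of Lemma 3.

That lemma yields a run converging to the origin for the program

$$\min\Big\{c(x)\ \Big|\ x\in L,\ x\ge0,\ \sum_ix_i\le1\Big\}.$$

In a basis of $L$, this program has the form (1) and satisfies Assumption 1. The origin is a vertex. It is not optimal, since $\zeta/N$ is feasible and $c(\zeta)=\sum_iy_i(b)<0$. The number of constraints is $(W+1)N+1\le\kappa/(1-\sigma)^2$, where $\kappa$ depends only on the absolute constant $K$. ∎

### 6.4 The ratio 1/4

The restriction $\sigma>1/4$ in the last assertion of Theorem 2 cannot be relaxed.

**Property 4** *Let $\sigma\le1/4$. For the minimization of $\sum_ix_i$ on the simplex $\{x\in\mathbb R^n\mid x\ge0,\ \sum_ix_i\le1\}$, some run of (3) satisfies $\lim_k(c^Tx_k-c^*)/\mu_k\ge2^{n+1}$.*

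*Proof* For $V\ge1/\sigma$, the function $\Gamma_V/\sigma$ increases on $[0,(1+V)/2]$ from $0$ to $(1+V)^2/(4\sigma V)>V$. Its inverse $\psi_V$ satisfies $\sigma t/2\le\psi_V(t)\le2\sigma t$ on $[0,V]$.

The iterate $\psi_V^{n-1}(V)$ is continuous in $V$. It is at most $1/\sigma$ at $V=1/\sigma$ and tends to infinity with $V$. It therefore equals $1/\sigma$ for some $V$, and this $V$ satisfies $V\ge\sigma^{-1}(2\sigma)^{1-n}\ge2^{n+1}$.

Put $s_i^*=\psi_V^{n-i}(V)$, so that $1/\sigma=s_1^*<\dots<s_n^*=V$. On the orthant with $\mu^*=1$, (4) gives $v=s^*$. Hence $Q_-=0$ and $\alpha=1/V$. The step maps $s_i^*$ to $\Gamma_V(s_i^*)=\sigma s_{i+1}^*$, with indices taken modulo $n$. Lemma 3 provides a run with $c^Tx_k/\mu_k\to\sum_is_i^*\ge V$, while $c^*=0$. ∎

### 6.5 A quadratic constraint

The interior point experiment of [3] involves concave quadratic constraints. Along a line, such a constraint factors as $C(x)(1-\alpha\tau_1)(1-\alpha\tau_2)$. For a linear objective, (5), (6) and Property 1 remain valid with these $\tau_i$. However, no ratio ensures global convergence.

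**Property 5** *Consider the minimization of $x_2$ subject to $C(x)=x_2-x_1^2\ge0$. Let $\sigma\in(0,1)$ and $0<\mu_0\le\sigma^4(1-\sigma)/27$. From every starting point with $2<x_1<3$ and $0<C(x)<9\mu_0^2/\sigma^4$, all iterates of (3) satisfy $x_2\ge1$, whereas the optimal value is $0$.*

*Proof* Let $s=C(x)$ and $\chi=s/\mu^2$. The Newton direction satisfies $\nabla C^Td=s-s^2/\mu$, and its first component is $-x_1s/\mu$. Hence

$$\tau_1+\tau_2=s/\mu-1,\qquad\tau_1\tau_2=-x_1^2\chi.$$

Suppose that $1\le x_1\le3$, and order the roots so that $\tau_1>0>\tau_2$. Then $-\tau_2\le1+\tau_1$, so $(1+\tau_1)^2\ge\chi$. Property 1 gives $1-\alpha\tau_1\le1/(1+\tau_1)\le\chi^{-1/2}$ and $1-\alpha\tau_2\le3$.

The next value of $\chi$ is thus at most $3\sqrt\chi/\sigma^2$, so the bound $\chi\le9/\sigma^4$ is preserved. At step $k$, the coordinate $x_1$ decreases by at most $27\mu_k/\sigma^4$. These amounts sum to at most $1$. By induction, $x_1$ stays in $[1,3]$, and $x_2\ge x_1^2\ge1$. ∎

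## 7 Conclusion

For linear programs with a bounded feasible set, the MM stepsize allows the barrier method to run as a single loop, with no centering phase or centering test. On programs with at most $m$ constraints, this algorithm converges globally when $1-\sigma<1/(4\sqrt m)$, and it can converge to a non-optimal vertex when $1-\sigma\ge\sqrt{\kappa/m}$. Linear independence of the active constraints removes the restriction on $\sigma$.

The convergence theorems are asymptotic and do not bound the length of the initial transient. The constant $\kappa$ has not been optimized. The failing runs of Theorem 3 start from specially chosen points off the central path. Whether failure at the same order can occur from an open set of starting points, or from a point of the central path, remains open.
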